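# BAYESIAN ESTIMATION OF THE NUMBER OF CHANGE POINTS WHEN THE SEGMENT DENSITIES ARE ARBITRARY

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the posterior distribution of the number of change points in $n$ independent observations whose segment densities need not belong to the model. Take any prior that places the change points uniformly and draws positive segment densities independently, with an absolutely continuous law for the probability of some fixed set. We show that arbitrarily close to it in total variation there is a fixed prior whose posterior is consistent for all segment densities. The only conditions on the truth are that neighbouring densities differ by a fixed amount on one of $n$ test sets, and that the segments are longer than a constant times $\log n$. The expected posterior error is $O(n^{-1/6})$, uniformly in the densities and in the number of change points. When these are fixed, the posterior mode locates the changes to within $O_p(\log\log n)$. The new prior makes neighbouring densities dependent. In contrast, any prior with independent segments that learns the $\alpha$-Hölder densities at a polynomial rate is inconsistent at spacing $n^\gamma$ for every $0<\gamma<1/(2\alpha+1)$.

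*Key words and phrases:* Change points, misspecification, mixtures, permutations, posterior consistency.

## 1. Introduction

Let $X=(x_1,\dots,x_n)$ have independent components, with

$$x_t\sim p_i\quad\text{for }\tau_{i-1}<t\le\tau_i,\qquad i=1,\dots,k_0+1, \tag{1.1}$$

where $0=\tau_0<\tau_1<\dots<\tau_{k_0+1}=n$ and $p_i\ne p_{i+1}$ are densities with respect to a measure $\mu$. The number $k_0$, the locations and the densities are unknown.

A Bayesian analysis puts a prior $\pi$ on a number $k$, a set $J=\{J_1<\dots<J_k\}$ of locations, and a list $\mathbf f=(f_1,\dots,f_{k+1})$ of densities. With $J_0=0$ and $J_{k+1}=n$, the posterior is

$$\pi(k,J\mid X)\propto\pi(k,J)\int\prod_{i=1}^{k+1}\ \prod_{J_{i-1}<t\le J_i}f_i(x_t)\ \pi(d\mathbf f\mid k). \tag{1.2}$$

Write $\hat k$ for the marginal posterior mode of $k$, and $\hat J$ for the most probable set of that size.

Lee (1998) takes $J$ uniform given $k$ and draws the $f_i$ independently from a regular one-parameter family. He assumes that the family contains the true densities, that $k_0$ has a known bound, and that the segments are much longer than $\log n$. He then proves that $\hat k$ is consistent and that $\hat J$ has error $O_p(\log n)$. His wider aim, following Barry and Hartigan (1992), is to identify priors under which the posterior counts the changes correctly.

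We ask whether a prior can do so without any knowledge of the densities. Our main result is that it can, and that priors of Lee's form can be given this property by an arbitrarily small perturbation, under one absolute continuity condition (Theorems 1 and 2). The true densities are subject to no smoothness, moment or Kullback–Leibler support condition. For changes of fixed size, spacing of order $\log n$ suffices, so $k_0$ may be of order $n/\log n$. The procedure is Bayes' rule (1.2), with a prior for $(k,\mathbf f)$ that is not tuned to $n$.

Consistency results after Lee's include those of Lian (2010), Du, Kao and Kou (2016), and Guha and Datta (2021), which use parametric segment models. A wrong segment model is a serious matter for counting. Fearnhead and Rigaill (2019) show that unbounded losses turn extreme outliers into change points. Cai, Campbell and Broderick (2021) show that misspecification makes the posterior number of mixture components diverge. Nonparametric priors are no automatic remedy, as Petrone and Raftery (1997) find for the Dirichlet process. Recent robust proposals therefore replace the likelihood by a loss (Knoblauch, Jewson and Damoulas (2018); Wang, Thomas and Jauch (2026)). To our knowledge, no ordinary posterior has been shown to count change points for all segment densities.

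Distribution-free guarantees do exist for frequentist methods; see Zou, Yin, Feng and Wang (2014), Madrid Padilla, Yu, Wang and Rinaldo (2019), and Hore and Ramdas (2026). For changes of fixed size, our spacing condition has the same order as that of Madrid Padilla et al., and this order cannot be improved even for normal data (Chan and Walther (2013)). For shrinking changes their condition is weaker than ours.

Lee controls surplus change points by Markov's inequality, using the fact that a likelihood ratio against the true density has mean one. We take the mean over permutations of the data instead. If $\mathrm{Av}$ denotes the average over all orderings of $x_1,\dots,x_u$, then

$$\frac1{u+1}\sum_{s=0}^u\mathrm{Av}\Big[\prod_{t\le s}f(x_t)\prod_{t>s}g(x_t)\Big]=\int_0^1\prod_{t=1}^u\{zf(x_t)+(1-z)g(x_t)\}\,dz. \tag{1.3}$$

Thus, on exchangeable data, a uniformly placed change from $f$ to $g$ is worth on average exactly as much as a mixture of $f$ and $g$ with no change. A prior that gives enough weight to mixtures of its own densities gains nothing from a spurious change point, whatever the true density is.

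Permutation averages of likelihoods are familiar from compound decision theory (Hannan and Robbins (1955)) and from e-values for exchangeability (Vovk (2023); Koning (2023)). Convexity is known to protect density estimation from misspecification (Li (1999); Grünwald and van Ommen (2017)). We also redraw the probabilities of fixed sets, an idea taken from the tail-free priors of Freedman (1963).

Section 2 gives the assumptions and notation. Section 3 proves consistency, and Section 4 treats priors with independent segments. The lemmas are proved in Appendix A, and the prior is constructed in Appendix B.

## 2. Assumptions and Notations

### 2.1. Assumptions

Let $\mu$ be a $\sigma$-finite measure on a countably generated measurable space, and write $f[A]=\int_Af\,d\mu$. Fix *test sets* $A_1,A_2,\dots$ with $\mu(A_j)>0$ and $\mu(A_j^c)>0$, such that the numbers $f[A_j]$ determine the density $f$. On $\mathbb R^d$ with Lebesgue measure, the lower orthants with rational corners will do.

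The assumptions on (1.1) involve a number $0<\kappa\le1$ and the lengths $\ell_i=\tau_i-\tau_{i-1}$.

- **(A1)** $\max_{j\le n}|p_i[A_j]-p_{i+1}[A_j]|\ge\kappa$ for $i=1,\dots,k_0$.
- **(A2)** If $k_0\ge1$, then $\min_i\ell_i\ge C_0\kappa^{-4}\log n$, where $C_0=5\cdot10^7$.

Both are vacuous when $k_0=0$. We make no attempt to optimize constants.

The prior is specified by numbers $q_k>0$ and nonzero measures $\nu_k$ on lists of $k+1$ densities that are positive almost everywhere. The total masses $|\nu_k|$ satisfy $\sum_kq_k|\nu_k|<\infty$. We draw $k$ with probability proportional to $q_k|\nu_k|$, conditioned on $k\le n-1$. Given $k$, the set $J$ is uniform and, independently, $\mathbf f\sim\nu_k/|\nu_k|$.

To state the conditions on the prior, let

$$f_{A,a}=a\,\frac{f1_A}{f[A]}+(1-a)\,\frac{f1_{A^c}}{f[A^c]},\qquad 0<a<1.$$

Let $R(f,\cdot)$ be the law of $(f_{A_j,a})_{A_1,a'}$. Here $j,a,a'$ are independent, $j$ has probabilities $1/\{j(j+1)\}$, and $a,a'$ are uniform on $(0,1)$. Let $\psi$ be the probability density on $(0,1)$ given by

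$$\psi(z)\propto\frac1{y\log^2(e/y)},\qquad y=z(1-z).$$

We use three kinds of linear operation on measures on lists.

- *Refreshing.* $\mathsf R_i$ replaces $f_i$ by $g\sim R(f_i,\cdot)$.
- *Splitting.* $\mathsf S_i^-$ and $\mathsf S_i^+$ replace $f_i$ by the pairs $(g,f_i)$ and $(f_i,g)$, respectively, where $g\sim R(f_i,\cdot)$.
- *Combining.* $\mathsf C_i$ multiplies the measure by $|f_i[A_1]-f_{i+1}[A_1]|^{-1/2}$. It then replaces $(f_i,f_{i+1})$ by the single density $zf_i+(1-z)f_{i+1}$, where $z\sim\psi$.

For $\nu=(\nu_k)_{k\ge0}$, put

$$(\mathsf T\nu)_k=\frac1{k+1}\Big[\sum_{i=1}^{k+1}\mathsf R_i\nu_k+\sum_{i=1}^{k}(\mathsf S_i^-+\mathsf S_i^+)\nu_{k-1}+\sum_{i=1}^{k+1}\mathsf C_i\nu_{k+1}\Big].$$

We assume that, for some $\eta>0$ and all $k\ge0$,

- **(B1)** $\eta\le(k+1)^8q_{k+1}/q_k\le1/\eta$;
- **(B2)** $\nu_k\ge\eta(\mathsf T\nu)_k$.

**Remark 1.** Condition (B2) says that the prior gives some weight to simple modifications of its own lists. Splitting allows a change to be inserted without paying twice for features common to both sides. Combining supplies the mixtures in (1.3), with extra weight on mixtures of similar densities.

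**Remark 2.** Densities are elements of the separable space $L^1(\mu)$, for which we fix a jointly measurable evaluation map. Inequalities involving the data hold $\mu^n$-almost everywhere, and hence almost surely under (1.1).

### 2.2. Notation

(1) An interval $(a,b]$ is a set of integers. The true segments are $S_i=(\tau_{i-1},\tau_i]$. The *blocks* of $J\subset\{1,\dots,n-1\}$ are $B_i=(J_{i-1},J_i]$.

(2) For a set $B$ of indices, $f^B=\prod_{t\in B}f(x_t)$, and $P_B[A]$ is the fraction of $t\in B$ with $x_t\in A$. The operator $\mathrm{Av}_B$ averages a function of the data over the permutations of $(x_t)_{t\in B}$.

(3) For $|J|=k$, put

$$M(J)=\int\prod_{i=1}^{k+1}f_i^{B_i}\,\nu_k(d\mathbf f),\qquad w_k=q_k\Big/\binom{n-1}k,\qquad Z=\sum_Jw_{|J|}M(J).$$

Almost surely $0<M(J)<\infty$, and $\pi(J\mid X)=w_{|J|}M(J)/Z$.

(4) A point $c\in\{1,\dots,n-1\}\setminus J$ divides a block $B(c)$ of $J$ into a left part $B^-$ and a right part $B^+$. Put $v=v(c,J)=\min(|B^-|,|B^+|)$. Define $M^\sharp(J,c)$ like $M(J\cup\{c\})$, but with the extra factor $|f^-[A_1]-f^+[A_1]|^{-1/2}$ in the integrand, where $f^\pm$ is the density attached to $B^\pm$.

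(5) Put $L=\log n$, $h=\lceil400\kappa^{-2}L\rceil$ and $\delta=10^{-5}\kappa^2$. Unless stated otherwise, $C$ is a constant that depends only on $\eta$ and may change from line to line.

## 3. Consistency

**Theorem 1.** *Let the prior satisfy (B1)–(B2). For all $n\ge2$, all $0<\kappa\le1$, and every model (1.1) satisfying (A1)–(A2),*

$$E\,\pi\big(k=k_0,\ \max_i|J_i-\tau_i|\le h\ \big|\ X\big)\ \ge\ 1-C\kappa^{-20}n^{-1/6}.$$

*In particular, $P(\hat k\ne k_0)\le2C\kappa^{-20}n^{-1/6}$.*

**Theorem 2.** *Consider any fixed prior on $k$, with $f_1,\dots,f_{k+1}$ drawn independently from a law $\pi'$ on positive densities. Suppose that $f[A_1]$ has an absolutely continuous distribution under $\pi'$. Then, for every $\varepsilon>0$, there is a prior satisfying (B1)–(B2) whose law of $(k,\mathbf f)$ is within $\varepsilon$ of the given one in total variation.*

**Corollary.** *Let the prior satisfy (B1)–(B2). Fix $k_0$ and any densities with $p_i\ne p_{i+1}$, and suppose that $\min_i\ell_i/\log n\to\infty$. Then $P(\hat k=k_0)\to1$ and $\max_i|\hat J_i-\tau_i|=O_p(\log\log n)$.*

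Theorem 2 is proved in Appendix B. It applies, for example, to the normal location model with a fixed normal prior on the mean, with $A_1$ a half-line. The perturbed posterior then counts changes correctly in Cauchy data, and also counts changes that leave the mean unaltered.

The proof of Theorem 1 rests on three lemmas. We may assume that $n$ exceeds a constant depending on $\eta$, since the theorem is otherwise trivial. In the lemmas $|J|=k$, and nothing is assumed about the law of the data.

**Lemma 1.** *Let $c\notin J$.*

*(a) We have $M(J)\le C(k+1)v^2M(J\cup\{c\})$.*

*(b) If $|P_{B^-}[A_j]-P_{B^+}[A_j]|\ge\kappa/2$, then $M(J)\le C(k+1)j^2\kappa^{-4}e^{-\kappa^2v/9}M(J\cup\{c\})$.*

**Lemma 2.** *(a) Let $B$ be a block of $J$ of length $U$, and let $W$ consist of its first $u$ points. Let $c$ cut off its first $s$ points, where $1\le s\le u$ and $s<U$. Then*

$$\mathrm{Av}_WM(J\cup\{c\})\le C(k+1)sL^2\binom Us\binom us^{-1}M(J).$$

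*The same holds with "last" in place of "first".*

*(b) We have $\sum_{c\notin J}v(c,J)^{-1}\mathrm{Av}_{B(c)}M^\sharp(J,c)\le C(k+1)L^2M(J)$.*

**Lemma 3.** *If $c\notin J$ and $|P_{B^-}[A_1]-P_{B^+}[A_1]|\le2\sqrt{2L/v}$, then $M(J\cup\{c\})\le C(L/v)^{1/4}M^\sharp(J,c)$.*

**Proof of Theorem 1.** For $1\le k\le n-1$ we have $w_k/w_{k-1}=(q_k/q_{k-1})\,k/(n-k)$ and $(k+1)(n-k)\ge n$. Hence (B1) gives

$$\eta n^{-8}\le w_k/w_{k-1}\le Ck^{-6}n^{-1}. \tag{3.1}$$

Let $G$ be the event that

$$|P_I[A_j]-p_i[A_j]|\le\sqrt{2L/|I|} \tag{3.2}$$

for all $i$, all intervals $I\subset S_i$ and all $j\le n$. There are at most $n^3$ pairs $(I,j)$, so Hoeffding's inequality gives $P(G^c)\le2/n$. If $k_0\ge1$, then (A2) gives $h\le\delta\min_i\ell_i$ and $\kappa^{-4}\le n$.

*Step 1. No change is missed.* Let $\mathcal E$ be the class of sets $J$ having a point within distance $h$ of each of $\tau_1,\dots,\tau_{k_0}$.

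Suppose that $J$ has no point within distance $h$ of $\tau_i$. Insert $\tau_i-h$ and $\tau_i+h$ by Lemma 1(a), at the cost of a factor $Cn^3$ each. On $G$, the two halves of the new block have frequencies within $\kappa/4$ of their expectations. By (A1), Lemma 1(b) applies at $\tau_i$ for some $j\le n$, with a factor at most $Cn^4e^{-\kappa^2h/9}$. For $J'=J\cup\{\tau_i-h,\tau_i,\tau_i+h\}$, (3.1) now gives

$$w_{|J|}M(J)\le Cn^{34}e^{-\kappa^2h/9}\,w_{|J'|}M(J')\le Cn^{-2}w_{|J'|}M(J').$$

For fixed $i$ the map $J\mapsto J'$ is injective. Summing over $J$ and $i$, we obtain

$$\pi(\mathcal E^c\mid X)\le C/n\quad\text{on }G. \tag{3.3}$$

*Step 2. Reduction to one segment.* As in Lee (1998), for $J\in\mathcal E$ let $c_i$ be the point of $J$ nearest to $\tau_i$, taking the smaller in case of a tie. These $k_0$ points are distinct. Call the other points of $J$ *surplus*; none of them is a true change point. Let $\mathcal E_i$ consist of the $J\in\mathcal E$ with a surplus point in $S_i$. It suffices to show that

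$$E[1_G\,\pi(\mathcal E_i\mid X)]\le\frac{Ch^{10}L^7n^{-1/5}}{k_0+1},\qquad i=1,\dots,k_0+1. \tag{3.4}$$

Indeed, $h^{10}L^7n^{-1/5}\le C\kappa^{-20}n^{-1/6}$, so (3.3) and (3.4) imply the theorem.

Fix $i$. If an end of $S_i$ is $0$ or $n$, omit everything below that refers to that end. For $J\in\mathcal E_i$, let $Y$ be its set of surplus points in $S_i$, and put

$$H=\big(J\setminus(Y\cup\{c_{i-1},c_i\})\big)\cup\{\tau_{i-1},\tau_i\}.$$

Then $S_i$ is a block of $H$, and $|J|=|H|+|Y|$. The quadruple $(H,Y,c_{i-1},c_i)$ determines $J$.

The block of $H$ to the right of $S_i$ has length $U\le\ell_{i+1}+h$. If $c_i>\tau_i$, then $c_i$ divides this block, because $c_i$ is the nearest point to $\tau_i$. The block may extend beyond $S_{i+1}$, so we will permute only a part of it.

Let $\mathcal U$ be the set of integers in $[1,n]$ that are at most $4h$ or have the form $\lceil(1+\delta)^m\rceil$ for an integer $m$. Then $|\mathcal U|\le Ch$. Let $u$ be the largest member of $\mathcal U$ not exceeding $y=\min(U,\ell_{i+1})$, and put $W^+=(\tau_i,\tau_i+u]$. For $1\le s\le\min(h,U)$, we claim that $s\le u$ and

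$$\binom Us\binom us^{-1}\le e^{6\delta s}\le n^{1/40}. \tag{3.5}$$

If $U\le4h$, then $u=U$. Otherwise $u\ge y/(1+\delta)\ge2h$ and $U\le(1+\delta)y\le(1+3\delta)u$. Each factor $(U-m)/(u-m)$ with $0\le m<s$ is then at most $1+6\delta$. Since $6\delta h\le L/40$, the claim follows. Define $W^-$ to the left of $S_i$ in the same way.

There are at most $Ch^2$ pairs $(W^-,W^+)$. Fix one that occurs, let $\mathcal H$ be the class of sets $H$ that arise with it, and put

$$Z'=\sum_{H\in\mathcal H}w_{|H|}M(H)\le Z.$$

Both $Z'$ and the law of $X$ are invariant under permutations within $W^-$, within $S_i$, and within $W^+$.

*Step 3. Removing points.* Let $D$ contain some $H\in\mathcal H$. Let $\chi(D)$ be the indicator that (3.2) holds for $j=1$ and every interval $(a,b]\subset S_i$ with $a,b\in D\cup\{0,n\}$. This indicator equals one on $G$, is nonincreasing in $D$, and is invariant under permutations within the blocks of $D$. Define

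$$e(D)=E[\chi(D)M(D)/Z'],\qquad\text{so that}\qquad\sum_{H\in\mathcal H}w_{|H|}e(H)\le1. \tag{3.6}$$

For $c\notin D$ with $\tau_{i-1}<c<\tau_i$, Lemma 3 gives

$$\chi(D\cup\{c\})M(D\cup\{c\})\le CLn^{3/4}\,\chi(D)\,v(c,D)^{-1}M^\sharp(D,c).$$

Divide by $Z'$ and take expectations. By invariance, $M^\sharp(D,c)$ may be replaced by $\mathrm{Av}_{B(c)}M^\sharp(D,c)$. Lemma 2(b) then yields

$$\sum_{c\notin D,\ \tau_{i-1}<c<\tau_i}e(D\cup\{c\})\le C(|D|+1)L^3n^{3/4}e(D). \tag{3.7}$$

Now let $J\in\mathcal E_i$ correspond to $(H,Y,c_{i-1},c_i)$ with $H\in\mathcal H$, and put $k=|J|\ge k_0+1$. Inserting $\tau_{i-1}$ and $\tau_i$, where they are absent, by Lemma 1(a), we get

$$M(J)\le Ck^2h^4M(H\cup Y\cup\{c_{i-1},c_i\}).$$

Next we remove $c_i$, unless it equals $\tau_i$. If $c_i<\tau_i$, use Lemma 2(a) with $W$ equal to the whole block that $c_i$ divides. If $c_i>\tau_i$, use it with $W=W^+$ and apply (3.5). In both cases we can take $s\le h$, and invariance allows us to insert $\mathrm{Av}_W$ under the expectation. The removal therefore costs a factor at most $CkhL^2n^{1/40}$ in $e(\cdot)$. Treating $c_{i-1}$ in the same way gives

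$$E[1_GM(J)/Z]\le Ck^4h^6L^4n^{1/20}\,e(H\cup Y). \tag{3.8}$$

Fix $H$ and $r=|Y|\ge1$, so that $k=|H|+r$. Applying (3.7) and (3.1) $r$ times each,

$$w_k\sum_{|Y|=r}e(H\cup Y)\le w_{|H|}e(H)\prod_{m=|H|+1}^{k}\frac{CL^3}{m^5n^{1/4}}\le k^{-5}(CL^3n^{-1/4})^r\,w_{|H|}e(H).$$

There are at most $(2h+1)^2$ choices of $(c_{i-1},c_i)$. By (3.8), the sets $J$ with the given $H$ and $r$ contribute at most

$$\frac{Ch^8L^4n^{1/20}}{k_0+1}\,(CL^3n^{-1/4})^r\,w_{|H|}e(H)$$

to the left side of (3.4). Sum the geometric series over $r\ge1$, then sum over $H$ using (3.6), and finally over the pairs $(W^-,W^+)$. This proves (3.4) and the theorem. ∎

**Proof of the Corollary.** Choose $\kappa>0$ and indices $j_i$ with $|p_i[A_{j_i}]-p_{i+1}[A_{j_i}]|\ge\kappa$. Theorem 1 applies for large $n$ and gives the first assertion. Constants may now depend on $\kappa$, $k_0$ and the $j_i$.

For $1\le s\le h$, let $\mathcal E_{i,s}$ consist of the $J\in\mathcal E$ with $|J|=k_0$ and $J_i=\tau_i+s$. Let $G_{i,s}$ be the event that the frequency of $A_{j_i}$ in $(\tau_i,\tau_i+s]$ is within $\kappa/4$ of its expectation. Then $P(G_{i,s}^c)\le2e^{-\kappa^2s/8}$.

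At most a fraction $\delta$ of $(J_{i-1},\tau_i]$ lies outside $S_i$. So on $G$ the frequency of $A_{j_i}$ in that interval is within $\sqrt{2L/h}+\delta\le\kappa/4$ of $p_i[A_{j_i}]$. On $G\cap G_{i,s}$, Lemma 1(b) gives

$$M(J)\le Ce^{-\kappa^2s/9}M(J\cup\{\tau_i\}).$$

Let $H$ be $J$ with $J_i$ replaced by $\tau_i$. Group these sets $H$ by their window $W^+$, which gives at most $Ch$ classes, and form $Z'$ for each class as before. Removing $J_i$ by Lemma 2(a) and (3.5), we get

$$E[1_{G\cap G_{i,s}}\pi(\mathcal E_{i,s}\mid X)]\le ChsL^2e^{6\delta s-\kappa^2s/9}\le CL^4e^{-\kappa^2s/10}.$$

Displacements to the left are treated symmetrically.

Put $s_0=50\kappa^{-2}\log L$. Over $s>s_0$, the last bounds sum to $O(1/L)$, and the probabilities $P(G_{i,s}^c)$ sum to $o(1)$. Together with Theorem 1, this shows that, with probability tending to one, the class

$$\{J:\ |J|=k_0,\ \max_i|J_i-\tau_i|\le s_0\}$$

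has posterior probability at least $1-L^{-1/2}$. This class has only $o(L^{1/2})$ members, so one of them is more probable than the whole complement. Hence $\hat J$ belongs to it. ∎

**Remark 3.** The perturbation costs little if the original model is right. Suppose that the original prior has $k\le R_0<n$. The two joint laws of parameters and data are then within $\varepsilon$ in total variation. So for any loss with values in $[0,1]$, the new Bayes rule is within $2\varepsilon$ of the optimal Bayes risk under the original prior.

**Remark 4.** The constant $C$ in Theorem 1 grows as $\eta$ decreases, and a small $\varepsilon$ requires a small $\eta$ in our construction. We do not give an algorithm for computing the posterior. We also do not know whether $\kappa^{-4}$ in (A2) can be replaced by $\kappa^{-2}$, or $\log\log n$ in the Corollary by a constant.

## 4. Priors with Independent Segments

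The priors constructed for Theorem 2 let neighbouring segments share features. Lee's prior and the product partition models of Barry and Hartigan (1992) do not. We show that, for a prior that also learns smooth densities, independence raises the necessary spacing from $\log n$ to a power of $n$.

Take $[0,1]$ with Lebesgue measure. Let $\mathcal F_\alpha$ be the set of densities in the Hölder space $C^\alpha[0,1]$ with values in $[1/4,2]$. In this section the prior $\pi(k)$ is fixed and positive for $k\le3$, the locations are uniform, and the $f_i$ are independent with an arbitrary fixed law $\pi'$. For a sample of size $N$ from $p$, put

$$\xi_N=\log\frac{p^{(0,N]}}{\int f^{(0,N]}\pi'(df)},\qquad\Lambda_N(\lambda)=E\exp(-\lambda\xi_N^+).$$

Say that $\pi'$ *learns $p$ at a polynomial rate* if $\xi_N^+=O_p(N^b)$ for some $b<1$, which may depend on $p$. For example, a histogram with a geometric number of equal bins and uniform Dirichlet weights does so for every $p\in\mathcal F_\alpha$.

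**Theorem 3.** *Let $\alpha>0$ and $0<\gamma<1/(2\alpha+1)$. Suppose that $\pi'$ learns every $p\in\mathcal F_\alpha$ at a polynomial rate. Then there are $k_0\in\{0,3\}$, fixed densities $p_i\in\mathcal F_\alpha$ with $p_i\ne p_{i+1}$, and locations with $\min_i\ell_i\ge n^\gamma$ for large $n$, such that $\pi(k_0\mid X)$ does not tend to one in probability.*

We use two lemmas. The first is a coding lower bound of the kind proved by Rissanen (1986) and Yu and Speed (1992). The second says that a short segment can be found only if it costs little to learn the same density separately on its two sides.

**Lemma 4.** *For any $\pi'$ and $0<\gamma'<1/(2\alpha+1)$, there is $p\in\mathcal F_\alpha$ with $|p-1|\le1/2$ and $\liminf_N\Lambda_N(N^{-\gamma'})=0$.*

**Lemma 5.** *Suppose that the conclusion of Theorem 3 fails, and let $p\in\mathcal F_\alpha$ satisfy $|p-1|\le1/2$. Put $\ell(N)=\lceil3N^\gamma\rceil$ and $n(N)=2N+4\ell(N)$. Then, as $N\to\infty$, uniformly in $\lambda>0$,*

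$$\Lambda_{n(N)}(\lambda)\le e^{3\lambda\ell(N)}\Lambda_N(\lambda)^2+o(1).$$

**Proof of Theorem 3.** Suppose that the conclusion fails. Fix $\gamma<\gamma'<1/(2\alpha+1)$, take $p$ from Lemma 4, and let $b$ be its exponent. Choose $\theta$ with $\max(2^\gamma,2^b)<\theta<2$. Choose a large $N_0$ with $\Lambda_{N_0}(N_0^{-\gamma'})\le1/2$, and set

$$N_{r+1}=n(N_r),\qquad\lambda_r=N_0^{-\gamma'}\theta^{-r}.$$

If $N_0$ is large enough, then $\ell(N_{r+1})\le\theta\ell(N_r)$ for all $r$. Hence $\lambda_r\ell(N_r)\le\lambda_0\ell(N_0)$, which can be made as small as we wish.

Suppose that $\Lambda_{N_r}(\lambda_r)\le1/2$. Since $2^{-\theta}>1/4$, Lemma 5 gives $\Lambda_{N_{r+1}}(\lambda_r)\le2^{-\theta}$. Jensen's inequality then gives $\Lambda_{N_{r+1}}(\lambda_{r+1})\le1/2$. By induction, $\Lambda_{N_r}(\lambda_r)\le1/2$ for all $r$.

On the other hand, $N_{r+1}/N_r\to2$, so $\lambda_rN_r^b\to0$. Since $\xi_N^+=O_p(N^b)$, it follows that $\Lambda_{N_r}(\lambda_r)\to1$. This is a contradiction. ∎

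## Appendix A

We first record the effect of refreshing. Let $B$ have length $u$, and let $m$ of its observations fall in $A$. The beta integral gives

$$\int_0^1(f_{A,a})^B\,da=\frac{f^B}{(u+1)\binom umf[A]^m(1-f[A])^{u-m}}\ge\frac{f^B}{u+1}\,e^{2u(P_B[A]-f[A])^2},$$

where the binomial probability is bounded by Hoeffding's inequality. Using this for $A_1$ and then for $A_j$, we get

$$\int g^B\,R(f,dg)\ge\frac{e^{2u(P_B[A_j]-f[A_j])^2}}{j(j+1)(u+1)^2}\,f^B\qquad\text{for every }j. \tag{A.1}$$

**Proof of Lemma 1.** Let $B(c)$ be the $i$th block of $J$, and put $u^\pm=|B^\pm|$. By (B2),

$$\nu_{k+1}\ge\frac\eta{k+2}(\mathsf S_i^-+\mathsf S_i^+)\nu_k.$$

Hence (A.1) gives

$$M(J\cup\{c\})\ge\frac{\eta}{(k+2)j(j+1)}\int\sum_\pm\frac{e^{2u^\pm(P_{B^\pm}[A_j]-f_i[A_j])^2}}{(u^\pm+1)^2}\ \prod_mf_m^{B_m}\,\nu_k(d\mathbf f).$$

For (a), take $j=1$ and keep the term of the shorter side.

For (b), whatever $f_i$ is, one of the two frequencies differs from $f_i[A_j]$ by at least $\kappa/4$. If that side has length $u\ge v$, its term is at least

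$$(u+1)^{-2}e^{\kappa^2u/8}\ge C^{-1}\kappa^4e^{\kappa^2v/9}.\qquad∎$$

**Proof of Lemma 2.** For a block $B$ of length $U$, expanding the product gives

$$\int_0^1\{zf+(1-z)g\}^B\psi(z)\,dz=\sum_{s=0}^U\beta_U(s)\binom Us^{-1}\sum_{D\subset B,\ |D|=s}f^Dg^{B\setminus D}. \tag{A.2}$$

Here $\beta_U(s)=E\psi(\zeta)/(U+1)$, where $\zeta$ has the $\mathrm{Beta}(s+1,U-s+1)$ law. With $\psi$ replaced by $1$, this is (1.3).

We claim that

$$\beta_U(s)\ge\frac1{CL^2\min(s,U-s)},\qquad1\le s<U. \tag{A.3}$$

By symmetry, let $s\le U/2$. Since $E\zeta\le2s/U$, with probability at least $1/2$ we have $\zeta(1-\zeta)\le y_0=\min(4s/U,1/4)$. The function $y\log^2(e/y)$ increases on $(0,1/4]$, and $y_0\ge1/n$. On that event, therefore, $\psi(\zeta)\ge U/(CsL^2)$. This proves (A.3).

By (B2),

$$\sum_{i=1}^{k+1}\int\prod_mf_m^{B_m}\,(\mathsf C_i\nu_{k+1})(d\mathbf f)\le\frac{k+1}\eta M(J). \tag{A.4}$$

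Apply (A.2) to the block $B_i$ in the $i$th term. The part with $|D|=s$, where $0<s<|B_i|$, equals $\beta_{|B_i|}(s)\,\mathrm{Av}_{B_i}M^\sharp(J,J_{i-1}+s)$. Now (A.3) gives (b).

For (a), keep only the term of (A.4) belonging to $B$. Drop the factor $|f_i[A_1]-f_{i+1}[A_1]|^{-1/2}$, which is at least one, and retain in (A.2) only the sets $D\subset W$ of size $s$. What remains is

$$\beta_U(s)\binom Us^{-1}\binom us\mathrm{Av}_WM(J\cup\{c\}).$$

Again (A.3) gives the result. For the last points of $B$, exchange the roles of $f$ and $g$. ∎

**Proof of Lemma 3.** Consider the posterior law of $\mathbf f$ given the locations $J\cup\{c\}$. By the refreshing part of (B2), and (A.1) with $j=1$, each of the two variables

$$\exp\{2|B^\pm|(P_{B^\pm}[A_1]-f^\pm[A_1])^2\}$$

has expectation at most $2(k+2)(|B^\pm|+1)^2/\eta\le2n^3/\eta$ under this law.

For $n\ge8/\eta$, Markov's inequality shows that both are at most $n^4$ with probability at least $1/2$. In that case $|P_{B^\pm}[A_1]-f^\pm[A_1]|\le\sqrt{2L/v}$, and so $|f^-[A_1]-f^+[A_1]|\le4\sqrt{2L/v}$. Therefore

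$$M^\sharp(J,c)\ge\tfrac12(32L/v)^{-1/4}M(J\cup\{c\}).\qquad∎$$

**Proof of Lemma 4.** Choose $\alpha'>\alpha$ with $\gamma'<1/(2\alpha'+1)$. Let $\phi\ne0$ be smooth, with compact support in $(0,1)$ and integral zero, and put $\phi_{jl}(x)=\phi(2^jx-l)$. For independent fair signs $\omega_{jl}$, let

$$p_\omega=1+a\sum_{j\ge1}2^{-j\alpha'}\sum_{l=0}^{2^j-1}\omega_{jl}\phi_{jl}.$$

The series converges in $C^\alpha$, and $|p_\omega-1|\le1/2$ if $a>0$ is small.

Fix $j$, condition on the signs at all other levels, and take a sample of size $N=N(j)=\lceil j^22^{j(2\alpha'+1)}\rceil$. The expectation of $\phi_{jl}(x_t)$ is a known number plus $a\omega_{jl}2^{-j(\alpha'+1)}\int\phi^2$. The variable is bounded and has variance $O(2^{-j})$. By Bernstein's inequality, its sample mean recovers $\omega_{jl}$ except with probability at most $2e^{-a'j^2}$, for some $a'>0$. So all $2^j$ signs at level $j$ are recovered with probability tending to one.

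Let $D_\sigma$ be the set of samples decoded as the sign vector $\sigma$, and let $Q$ be the prior predictive law of the sample. If the signs at level $j$ equal $\sigma$, then

$$P_\omega(D_\sigma,\ \xi_N\le2^{j-1})\le e^{2^{j-1}}Q(D_\sigma).$$

The sets $D_\sigma$ are disjoint, so the average of the right side over $\sigma$ is at most $(\sqrt e/2)^{2^j}$, which tends to zero. Thus $P_\omega(\xi_{N(j)}\le2^{j-1})\to0$ on average over $\omega$. By Fatou's lemma, its lower limit is zero for some $\omega$. Since $2^jN(j)^{-\gamma'}\to\infty$, this $p_\omega$ has the required property. ∎

**Proof of Lemma 5.** Write $n=n(N)$ and $\ell=\ell(N)$. Put $p_\pm(x)=p(x)\pm(2x-1)/4$. These densities belong to $\mathcal F_\alpha$, their average is $p$, and $p_\pm\le3p/2$.

Let $X$ be a sample of size $n$ from $p$. Call $V=(N,N+4\ell]$ the window, and the two remaining intervals the flanks. Generate each observation in $V$ by drawing a fair sign and then sampling from $p_+$ or $p_-$ accordingly. Let $X^*$ be obtained by moving the observations with positive sign to the front of $V$, keeping the order within each group.

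The number of positive signs lies in $[\ell,3\ell]$ with probability tending to one. Given such a number, $X^*$ follows (1.1) with densities $p,p_+,p_-,p$, and its spacings are at least $n^\gamma$ for large $N$. Consistency is assumed along every such sequence of locations, so it holds uniformly over them. Hence, with probability tending to one,

$$\pi(3\mid X^*)\ge2\pi(0\mid X^*)\qquad\text{and}\qquad\pi(3\mid X)\le\pi(0\mid X).$$

Write $M$ and $M^*$ for the marginal likelihoods of $X$ and $X^*$ under the present prior. They agree at $J=\emptyset$, and at every $J$ that does not divide $V$. Subtracting the unnormalized forms of the two inequalities gives

$$\pi(3)\binom{n-1}3^{-1}\sum_{|J|=3,\ J\text{ divides }V}M^*(J)\ \ge\ \pi(0)M(\emptyset). \tag{A.5}$$

Let $\xi$ and $\xi'$ be the independent copies of $\xi_N$ computed from the two flanks. By consistency under no change, the following event has probability tending to one: every partition of either flank by at most three points has marginal likelihood at most $C'N^3$ times that of the undivided flank. Here $C'$ depends only on $\pi(0),\dots,\pi(3)$, and the event depends only on the flanks.

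The window of $X^*$ is independent of the flanks and has density at most $(3/2)^{4\ell}p^V$. If $J$ divides $V$, then no block meets both flanks. Since the $f_i$ are independent, integrating $M^*(J)$ over the window gives the product of the marginal likelihoods of the partitions that $J$ induces on the flanks. On the event above, therefore,

$$E\big[M^*(J)/p^{(0,n]}\ \big|\ \text{flanks}\big]\le C'^2N^6(3/2)^{4\ell}e^{-\xi-\xi'}.$$

Now $(3/2)^4<e^2$ and $\ell/\log N\to\infty$. Markov's inequality and (A.5) give $\xi_n\ge\xi+\xi'-2\ell$ with probability tending to one.

Finally, $Ee^{-\xi}\le1$, so $\xi$ and $\xi'$ exceed $-\ell/2$ with probability tending to one. Thus $\xi_n^+\ge\xi^++\xi'^+-3\ell$ with probability tending to one. The lemma follows from the independence of $\xi$ and $\xi'$. ∎

## Appendix B

**Proof of Theorem 2.** We first make two preliminary approximations. Replace the given prior $\pi^0(k)$ by the probabilities

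$$q_k\propto\pi^0(k)1\{k\le m\}+m^{-1}(k!)^{-8}.$$

These satisfy (B1) for all sufficiently small $\eta$, and they converge to $\pi^0$ in total variation as $m\to\infty$.

Next let $\varphi$ be the density of $f[A_1]$ under $\pi'$, and let $\pi'_K$ be $\pi'$ conditioned on $\varphi(f[A_1])\le K/2$. The conditioning event has probability tending to one as $K\to\infty$. So for large $K\ge1$, the density of $f[A_1]$ under $\pi'_K$ is at most $K$. Put $\nu_k^0=(\pi'_K)^{\otimes(k+1)}$. Fix $m$ and $K$ so large that the prior given by $(q_k)$ and $(\nu_k^0)$ is within $\varepsilon/2$ of the original.

For a sequence of measures $\nu=(\nu_k)$, consider the image of $\nu_k$ under

$$\mathbf f\mapsto(T_1,\dots,T_{k+1})=(f_1[A_1],\dots,f_{k+1}[A_1]).$$

Let $\|\nu\|$ be the least number such that, for every $k$, this image is at most $\|\nu\|K^{k+1}$ times Lebesgue measure on $[0,1]^{k+1}$. Then $\|\nu^0\|\le1$ and $|\nu_k|\le\|\nu\|K^{k+1}$. We bound the image density of each term of $(\mathsf T\nu)_k$.

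- If $g\sim R(f,\cdot)$, then $g[A_1]$ is uniform, whatever $f$ is. So $\mathsf R_i\nu_k$ has image density at most $\|\nu\|K^{k+1}$, and $\mathsf S_i^\pm\nu_{k-1}$ has image density at most $\|\nu\|K^k$.
- For fixed $z$, the map $(T_i,T_{i+1})\mapsto(zT_i+(1-z)T_{i+1},\ T_i-T_{i+1})$ has Jacobian of absolute value one. Integrating out the difference shows that $\mathsf C_i\nu_{k+1}$ has image density at most $\|\nu\|K^{k+2}\int_{-1}^1|y|^{-1/2}dy=4\|\nu\|K^{k+2}$.

It follows that $\|\mathsf T\nu\|\le(1+2/K+4K)\|\nu\|\le7K\|\nu\|$. For $\eta\le1/(14K)$, define

$$\nu=\sum_{r=0}^\infty(\eta\mathsf T)^r\nu^0.$$

Then $\nu=\nu^0+\eta\mathsf T\nu$, which gives (B2). Moreover, $\nu_k\ge\nu_k^0$ and

$$\sum_kq_k(|\nu_k|-1)\le14K\eta\sum_kq_kK^{k+1}.$$

The last series converges, so the added mass is below $\varepsilon/2$ when $\eta$ is small. After normalization, the prior given by $(q_k)$ and $(\nu_k)$ is within $\varepsilon$ of the original. ∎
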